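# Latent MDPs Are Nearly Horizon-Free Without Observing the Context

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent Markov decision process (LMDP) draws one of $M$ MDPs at the start of each episode and does not tell the learner which one. When the context is revealed after each episode, time-homogeneous LMDPs can be learned with only logarithmic dependence on the horizon $H$. When it is never revealed, the best known general bound grows as $H^{O(M)}$. We show that this polynomial dependence is unnecessary. With $S$ states and $A$ actions, $(MSA/\varepsilon)^{O(M)}\log(H/\delta)$ episodes suffice to learn the trajectory distribution of every history-dependent policy to total variation error $\varepsilon$, with probability $1-\delta$. This gives a near-optimal policy for every reward whose total lies in $[0,1]$. No separation, reachability or observability assumption is needed. For a finite model class, the bound does not depend on $H$ at all. The algorithm splices together $O(M)$ policy fragments, each resuming from a history recorded in another episode, and returns the maximum likelihood model.

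## 1 Introduction

Many sequential decision problems involve a hidden quantity that stays fixed during an interaction, such as the type of a user or the condition of a patient. Latent MDPs model this by drawing a hidden *context* from $M$ possibilities and running the corresponding MDP for $H$ steps (Brunskill and Li, 2013; Kwon et al., 2021).

Jiang and Agarwal (2018) asked whether a long horizon makes reinforcement learning statistically harder when the total reward is at most one. For time-homogeneous tabular MDPs it does not (Wang et al., 2020; Zhang et al., 2021). Zhou et al. (2023) reached the same conclusion for LMDPs, provided that the context is revealed after every episode. Under that assumption, each of the $M$ MDPs can be estimated from its own data.

Without it, the individual MDPs need not even be identifiable. An optimal policy may also have to accumulate weak evidence about the context over all $H$ steps. Kwon et al. (2024) gave the first algorithm for general LMDPs that is polynomial for fixed $M$. Up to logarithmic factors, it uses $(MSAH)^{O(M)}/\varepsilon^2$ episodes. To our knowledge, it has remained open whether a polynomial factor in $H$ is necessary, even for $M=2$. We show that it is not:

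> *A context that is never observed can be handled with a number of episodes logarithmic in the horizon and, for fixed $M$, polynomial in everything else.*

Our contributions are the following.

1. For a finite realizable class $\Theta$ of LMDPs, $(MSA/\varepsilon)^{O(M)}\log(|\Theta|/\delta)$ episodes suffice to find a model that is $\varepsilon$-accurate under all policies simultaneously (Theorem 1). This bound is independent of $H$.

2. For the class of all time-homogeneous LMDPs, $(MSA/\varepsilon)^{O(M)}\log(H/\delta)$ episodes suffice, both for this task and for finding an $\varepsilon$-optimal policy (Corollaries 2 and 3). The exponent must grow linearly in $M$, by the $\Omega((SA)^M)$ lower bound of Kwon et al. (2021).

## 2 Related Work

**Latent MDPs.** Kwon et al. (2021) gave regret bounds when contexts are revealed in hindsight or are well separated. Chen et al. (2024) determined, nearly sharply, the horizon needed to learn separated LMDPs efficiently. Results for partially observable MDPs apply under observability conditions that general LMDPs do not satisfy (Liu et al., 2022; Golowich et al., 2022).

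The closest work is Kwon et al. (2024), from which we take two ideas. One is to explore with policies made of $O(M)$ segments. The other is to eliminate one context at each segment boundary, and Lemma 5 is a one-sided form of that argument. Their segments meet at specified time steps, and the analysis sums over the $H^{O(M)}$ choices of these steps. Ours meet at stopping times from a family whose size is independent of $H$. The main new work is to control the arbitrarily long walks between these times. Their dependence on $\varepsilon$ is better than ours.

**Horizon-free bounds.** For tabular MDPs, the logarithmic dependence on $H$ was later removed altogether (Li et al., 2021; Zhang et al., 2022; Zhou et al., 2026). Logarithmic dependence is also known for linear mixture MDPs and linear MDPs (Zhou and Gu, 2022; Zhang et al., 2024). These works, like Zhou et al. (2023), can attribute each observed transition to the kernel that generated it. That is impossible in our setting.

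**Other techniques.** Measuring progress on pairs of distant hypotheses comes from active learning (Dasgupta, 2005; Golovin et al., 2010). We combine it with fractional likelihoods (Zhang, 2006). Lemma 4 uses barycentric spanners (Awerbuch and Kleinberg, 2008) and a leave-one-out argument like that of Kane et al. (2017). Lemma 6 uses random projection and polynomial interpolation, as is common in mixture learning (Kalai et al., 2010; Wu and Yang, 2020). We prove the versions that we need.

## 3 Preliminaries

**Latent MDPs.** There are $S\ge2$ states, $A$ actions, a horizon $H\geq 1$ and an initial state $s_0$. A *kernel* $p$ gives a probability $p(e)=p(s'\mid s,a)$ to each *edge* $e=(s,a,s')$. There are $D=S^2A$ edges.

A *walk* is a sequence $\omega=(x_0,a_0,\dots,x_t)$ of length $t\ge0$. It is *closed at $y$* if $x_0=x_t=y$. Let $N(\omega)\in\mathbb N^D$ be its vector of edge counts, and put
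$$p(\omega)=\prod_e p(e)^{N_e(\omega)}.$$
A *trajectory* $\tau=(s_0,a_0,\dots,s_H)$ is a walk of length $H$ from $s_0$. Its part between times $h$ and $h'$ is $\tau[h,h']$.

A *model* $\theta=(w_m,p_m)_{m=1}^M$ consists of a probability vector $w$ and $M$ kernels. We write $\theta(\tau)=\sum_m w_mp_m(\tau)$. The true model is $\theta^\star=(w_m^\star,p_m^\star)_m$. Each episode draws an independent context $m\sim w^\star$ and uses $p_m^\star$ at every step. The learner sees only the trajectory.

**Policies.** Policies may be randomized and history-dependent. Let $\pi(\tau)$ be the product of the probabilities that $\pi$ gives to the actions in $\tau$. The trajectory law is $\mathbb P^\pi_\theta(\tau)=\pi(\tau)\theta(\tau)$. Drawing a policy at random at the start of an episode is equivalent to following a single policy $\bar\pi$ with $\bar\pi(\tau)=\mathbb E\,\pi(\tau)$. We call $\bar\pi$ the *mixture*.

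**Learning goal.** We seek a model close to $\theta^\star$ in the pseudometric
$$\operatorname{dist}(\theta,\theta')=\max_\pi \operatorname{TV}(\mathbb P_\theta^\pi,\mathbb P_{\theta'}^\pi).$$
Throughout, $\varepsilon,\delta\in(0,1/2]$.

**Rewards and initial states.** A reward is any known function $r(\tau)\in[0,1]$. This covers unknown, context-dependent step rewards that take values in a known finite set $\mathcal R$ and whose sum lies in $[0,1]$. To see this, record the last reward in the state, which replaces $S$ by $S|\mathcal R|$, and let $r$ be the sum clipped to $[0,1]$. Context-dependent initial distributions are covered by adding one start state and one step.

## 4 Learning by Splicing

We first define the times at which policies are cut. Put
$$b=\lceil H/(28MS)\rceil,\qquad B=\lceil H/b\rceil .$$
Divide time into *windows* $W_q=\{qb,\dots,\min((q+1)b,H)-1\}$ for $0\le q<B$, together with $W_B=\{H\}$.

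A *landmark* is a pair $v=(q,y)$ of a window index and a state. Its *hitting time* $h_v$ is the first $h\in W_q$ with $s_h=y$, or $\infty$ if there is none. There are at most $V:=29MS^2$ landmarks.

**Definition (Fragments).** A fragment controls part of an episode. It uses a policy $\bar\pi$ and two previously recorded trajectories $\tau',\tau''$, called its *donors*.

A fragment with source $v=(q,y)$ can start only if the real state is $y$ and $h_v(\tau')<\infty$. It takes $\tau'[0,h_v(\tau')]$ as its *virtual history*. It then repeatedly draws an action from $\bar\pi$ given the virtual history, plays it, and appends the real transition to the virtual history.

For landmarks $v=(q,y)$ and $v'=(q',z)$ with $q\le q'$, there are two kinds of fragment with source $v$.

- The **bridge** $(v,v')$ succeeds and stops when its virtual history reaches a time $h_{v'}>h_v$.

- The **loop** $\sigma=(v,v',a)$ is defined as follows. Call a time $h$ an *attempt* if
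$$h_v\le h<h_{v'},\quad h\in W_q,\quad h+1\in W_{q'},\quad (s_h,a_h)=(y,a).$$
At most one attempt in a trajectory is followed by state $z$, since this forces $h_{v'}=h+1$. Let $E_\sigma$ be the event that there is one. On $E_\sigma$, let $I_\sigma$ be its rank among the attempts, and let $\omega_\sigma=\tau[h_v,h_{v'}-1]$, a closed walk at $y$. The loop can start only if $\tau''\in E_\sigma$. It succeeds when it draws the action of its $I_\sigma(\tau'')$-th attempt. It does not play that action, so it stops at $y$.

A fragment *fails* if it cannot start, or if its virtual history reaches length $H$ without success. We also allow an **idle** fragment, which succeeds immediately. Let $\Sigma$ be the set of all these types, so $|\Sigma|\le3V^2A$. Put $J=8M$.

**Algorithm 1 (Spliced maximum likelihood).** The inputs are a finite class $\Theta$, an accuracy $\varepsilon$ and a number of rounds $K$.

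1. Let $\mathcal F=\{(\theta,\theta')\in\Theta^2:\operatorname{dist}(\theta,\theta')>\varepsilon\}$. For each such pair, fix a policy $\pi_{\theta,\theta'}$ attaining the distance. Set $\mathcal L_0\equiv1$.
2. For $k=1,\dots,K$:
   - Define a distribution on $\mathcal F$ by $\mu_k(\theta,\theta')\propto(\mathcal L_{k-1}(\theta)\mathcal L_{k-1}(\theta'))^{1/4}$. If the total weight is zero, go to step 3.
   - Let $\bar\pi_k$ be the mixture of the policies $\pi_{\theta,\theta'}$ under $\mu_k$. Run it for $2J$ episodes to obtain donors.
   - Draw $J$ independent uniform types from $\Sigma$. In one further episode, run these fragments in order, each with $\bar\pi_k$ and two donors of its own. The episode ends after $H$ real steps in any case. After a failure or after the last fragment, play a fixed action.
   - Let $\tau^k$ be this spliced trajectory, and set $\mathcal L_k(\theta)=\mathcal L_{k-1}(\theta)\,\theta(\tau^k)$.
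3. Return a model $\hat\theta\in\Theta$ maximizing the current likelihood.

**Theorem 1 (Finite model class).** *Suppose $\theta^\star\in\Theta$. For a suitable $K$ depending only on $M,S,A,\varepsilon,\delta$ and $|\Theta|$, Algorithm 1 uses at most*
$$(MSA/\varepsilon)^{O(M)}\log(|\Theta|/\delta)$$
*episodes, and with probability at least $1-\delta$ it returns $\hat\theta$ with $\operatorname{dist}(\hat\theta,\theta^\star)\le\varepsilon$. The constant in $O(M)$ is absolute.*

**Extension to all LMDPs.** The horizon enters only when we discretize the parameters.

**Corollary 2 (All time-homogeneous LMDPs).** *For every $\theta^\star$, Algorithm 1 run on a suitable grid of models achieves $\operatorname{dist}(\hat\theta,\theta^\star)\le\varepsilon$ with probability at least $1-\delta$, using*
$$(MSA/\varepsilon)^{O(M)}\log(H/\delta)$$
*episodes.*

**Corollary 3 (Near-optimal policies).** *A bound of the same form suffices to find an $\varepsilon$-optimal history-dependent policy, simultaneously for every reward $r(\tau)\in[0,1]$.*

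*Proof.* Apply Corollary 2 with accuracy $\varepsilon/2$. The values of any policy under $\hat\theta$ and $\theta^\star$ then differ by at most $\varepsilon/2$. An optimal policy for $\hat\theta$ is therefore $\varepsilon$-optimal for $\theta^\star$. ∎

### 4.1 Proof Sketch of Theorem 1

Fix a round. We show that all models that nearly match $\theta^\star$ on the spliced episode satisfy one common lower bound,
$$\theta(\tau)\ge(1-\varepsilon/4)\,\theta^\circ(\tau)\qquad\text{for every }\tau .$$
Here $\theta^\circ\le\theta^\star$ does not depend on $\theta$, and it carries almost all of the probability under $\bar\pi_k$. Hence most distant pairs contain a model that does not match. The total weight of the distant pairs therefore shrinks geometrically in expectation. The lower bound is proved in three steps.

*A short skeleton.* Following first visits backwards splits every trajectory into at most $V$ pieces. Each piece is a closed walk followed by one edge.

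*Long closed walks.* The log-likelihood ratio of two kernels is linear in the $D$ edge counts. If two kernels behave alike on loop fragments, a spanner argument shows that they give nearly equal likelihood to most of these closed walks, whatever their length. Loops can also be repeated within an episode. Products of fewer than $2M$ loop statistics therefore separate the components of $\theta$ and $\theta^\star$ that do not behave alike.

*Few fragments.* Within a group of alike components, the likelihood of $\tau$ is nearly proportional to a product of at most $V$ bridge probabilities. Eliminating one component at a time gives a lower bound on this product by a combination of products with only $O(M)$ factors. Each of these can be measured in one spliced episode.

## 5 Conclusion

Time-homogeneous LMDPs can be learned with logarithmic dependence on the horizon even when the context is never revealed. For any fixed number of contexts, the remaining dependence is polynomial.

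The result has three limitations. First, the dependence on accuracy is $\varepsilon^{-O(M)}$, and we do not know whether $\varepsilon^{-2}$ can be combined with our dependence on the other parameters. Second, we do not know whether the factor $\log H$ can be removed, as it can for $M=1$. Third, the guarantee is statistical: Algorithm 1 enumerates models and is not computationally efficient.

## References

- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
- E. Brunskill and L. Li. Sample complexity of multi-task reinforcement learning. *UAI*, 2013.
- F. Chen, C. Daskalakis, N. Golowich and A. Rakhlin. Near-optimal learning and planning in separated latent MDPs. *COLT*, 2024.
- S. Dasgupta. Coarse sample complexity bounds for active learning. *NeurIPS*, 2005.
- D. Golovin, A. Krause and D. Ray. Near-optimal Bayesian active learning with noisy observations. *NeurIPS*, 2010.
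- N. Golowich, A. Moitra and D. Rohatgi. Learning in observable POMDPs, without computationally intractable oracles. *NeurIPS*, 2022.
- N. Jiang and A. Agarwal. Open problem: The dependence of sample complexity lower bounds on planning horizon. *COLT*, 2018.
- A. Kalai, A. Moitra and G. Valiant. Efficiently learning mixtures of two Gaussians. *STOC*, 2010.
- D. Kane, S. Lovett, S. Moran and J. Zhang. Active classification with comparison queries. *FOCS*, 2017.
- J. Kwon, Y. Efroni, C. Caramanis and S. Mannor. RL for latent MDPs: Regret guarantees and a lower bound. *NeurIPS*, 2021.
- J. Kwon, S. Mannor, C. Caramanis and Y. Efroni. RL in latent MDPs is tractable: Online guarantees via off-policy evaluation. *NeurIPS*, 2024.
- Y. Li, R. Wang and L. Yang. Settling the horizon-dependence of sample complexity in reinforcement learning. *FOCS*, 2021.
- Q. Liu, A. Chung, C. Szepesvári and C. Jin. When is partially observable reinforcement learning not scary? *COLT*, 2022.
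- R. Wang, S. Du, L. Yang and S. Kakade. Is long horizon RL more difficult than short horizon RL? *NeurIPS*, 2020.
- Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 2020.
- T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 2006.
- Z. Zhang, X. Ji and S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*, 2021.
- Z. Zhang, X. Ji and S. Du. Horizon-free reinforcement learning in polynomial time: The power of stationary policies. *COLT*, 2022.
- Z. Zhang, J. Lee, Y. Chen and S. Du. Horizon-free regret for linear Markov decision processes. *ICLR*, 2024.
- D. Zhou and Q. Gu. Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. *NeurIPS*, 2022.
- R. Zhou, R. Wang and S. Du. Horizon-free and variance-dependent reinforcement learning for latent Markov decision processes. *ICML*, 2023.
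- R. Zhou, Z. Zhang, M. Fazel and S. Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.

## A Contents of the Appendix

Appendix B proves three lemmas that do not involve the algorithm. Appendix C proves Theorem 1 and Corollary 2. The *cost* of a linear combination is the sum of the absolute values of its coefficients.

## B Supporting Lemmas

The first lemma turns a bound for each kernel into a bound for all kernels at once.

**Lemma 4 (Uniform likelihood ratios).** *Fix a kernel $p^\star$ and numbers $u,\xi>0$. Let $\nu$ be a measure of mass at most one on finitely many walks, each with $p^\star(\omega)>0$. Put $\ell_p(\omega)=\log(p(\omega)/p^\star(\omega))\in[-\infty,\infty)$. If every kernel $p$ in a family $\mathcal P$ satisfies $\nu(|\ell_p|>u/D)\le\xi$, then*
$$\nu\{\omega:|\ell_p(\omega)|>u\text{ for some }p\in\mathcal P\}\le4D\xi .$$

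*Proof.* Put the missing mass of $\nu$ on a walk of length zero. Let $t=\lfloor1/(2\xi)\rfloor$, and draw $\omega_0,\dots,\omega_t$ independently from $\nu$. Call an index $i$ *essential* if $N(\omega_i)$ is not a combination of at most $D$ of the other count vectors with coefficients in $[-1,1]$.

Among the count vectors, choose a basis of their span that has maximum volume. By Cramer's rule, it expresses every count vector with coefficients in $[-1,1]$. So at most $D$ indices are essential. By symmetry, index $0$ is essential with probability at most $D/(t+1)\le2D\xi$.

Now fix $\omega_0$ and $p\in\mathcal P$ with $|\ell_p(\omega_0)|>u$. With probability at least $1-t\xi\ge1/2$, all the other walks have $|\ell_p|\le u/D$. They then use only edges on which both $p$ and $p^\star$ are positive, and $\ell_p$ is linear in the counts of these edges. If index $0$ were not essential, $\omega_0$ would also use only these edges and would satisfy $|\ell_p(\omega_0)|\le u$. So index $0$ is essential. Half the measure of the set in the statement is therefore at most $2D\xi$. ∎

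For the next lemma, let $X$ be a set of $n$ elements. Let $g_1,\dots,g_L$ and $R_{ij}$, for $0\le i<j\le L$, be functions $X\to[0,1]$. Put $R_{ii}=1$ and $g_{>i}=g_{i+1}\cdots g_L$.

A *chain from $i$* is a product along a sequence $i=j_0<\dots<j_t=L$. Each step $j\to j'$ contributes $R_{jj'}$, except that a step with $j'=j+1$ may contribute $g_{j'}$ instead.

**Lemma 5 (Eliminating components).** *Let $G\subseteq X$ be nonempty, and suppose that all $g_j$ and $R_{ij}$ are at least $\kappa>0$ on $G$. Then there is a function $\psi$ with $0\le\psi\le g_{>0}$ on $X$ and $\psi=g_{>0}$ on $G$. It is a linear combination of chains from $0$, each with at most $n$ factors of each kind, and its cost is at most*
$$(3L/\kappa^2)^n\max_{m\in G}g_{>0}(m).$$

*Proof.* By induction on $|U|$, we construct for every $i$ and every $U\subseteq X$ a combination $\psi_{i,U}$ of chains from $i$ with three properties:

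- $0\le\psi_{i,U}\le g_{>i}$ on $U$, and $\psi_{i,U}=g_{>i}$ on $U\cap G$;
- each chain has at most $|U|$ factors of each kind;
- the cost is at most $(3L/\kappa^2)^{|U|}\max_{U\cap G}g_{>i}$, where an empty maximum is zero.

The lemma follows with $\psi=\psi_{0,X}$.

If $U\cap G=\emptyset$, take $\psi_{i,U}=0$. Otherwise, if $i=L$, take $\psi_{i,U}=1$. In the remaining case, for $j>i$ let
$$\alpha_j=\min_{x\in U:\,R_{ij}(x)>0}\frac{R_{i,j-1}(x)\,g_j(x)}{R_{ij}(x)},$$
and let $x_j$ attain the minimum. The function $c_j=R_{i,j-1}g_j-\alpha_jR_{ij}$ is nonnegative on $U$ and vanishes at $x_j$.

Put $\beta_i=1$ and $\beta_j=\alpha_{i+1}\cdots\alpha_j$. Then
$$\beta_{j-1}R_{i,j-1}\,g_{>j-1}=\beta_jR_{ij}\,g_{>j}+\beta_{j-1}c_j\,g_{>j}.$$
Summing over $j$ gives $g_{>i}=\beta_LR_{iL}+\sum_{j>i}\beta_{j-1}c_j\,g_{>j}$. Define
$$\psi_{i,U}=\beta_LR_{iL}+\sum_{j>i}\beta_{j-1}c_j\,\psi_{j,U\setminus\{x_j\}} .$$
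Since $c_j\ge0$ on $U$ and $c_j(x_j)=0$, the first property follows by induction. So does the second.

For the cost, let $m\in U\cap G$. The inequalities $c_j(m)\ge0$ give $\beta_jR_{ij}(m)\le g_{i+1}(m)\cdots g_j(m)$. Hence
$$\beta_j\,g_{>j}(m)\le g_{>i}(m)/\kappa,\qquad \beta_{j-1}\,g_{>j}(m)\le g_{>i}(m)/\kappa^2 .$$
The factor $\beta_{j-1}c_j$ has cost $\beta_{j-1}+\beta_j$. The total cost is therefore at most
$$\Big(\frac1\kappa+\frac{2L}{\kappa^2}\Big(\frac{3L}{\kappa^2}\Big)^{|U|-1}\Big)\max_{U\cap G}g_{>i}\le\Big(\frac{3L}{\kappa^2}\Big)^{|U|}\max_{U\cap G}g_{>i}. \qquad ∎$$

**Lemma 6 (Interpolating an indicator).** *Let $|X|=n$, $\chi:X\to\{0,1\}$ and $\rho\in(0,1]$. Let $\mathcal Z$ be a family of functions $X\to[-1,1]$. Suppose that whenever $\chi(x)\ne\chi(x')$, some $Z\in\mathcal Z$ has $|Z(x)-Z(x')|>\rho$. Then $\chi$ is a linear combination of products of at most $n-1$ members of $\mathcal Z$, with repetition allowed, of cost at most $(4n^4/\rho)^n$.*

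*Proof.* Assume that $\chi$ is not constant. There are $t\le n^2/4$ unordered pairs on which it differs. Choose a separating function for each pair. Let $\bar Z$ be the combination of these $t$ functions with independent coefficients uniform on $[-1/t,1/t]$.

Put $\rho'=\rho/n^4$. For each pair, conditioning on the other coefficients shows that $|\bar Z(x)-\bar Z(x')|<\rho'$ with probability at most $t\rho'/\rho$. Since $t^2\rho'/\rho<1$, we can fix a $\bar Z$ of cost at most one that separates all these pairs by at least $\rho'$.

Thus $\chi$ is a function of $\bar Z$. Let $z_1<z_2<\cdots$ be the values of $\bar Z$, which lie in $[-1,1]$. A divided difference of order $j\ge1$ on consecutive values vanishes if those values span less than $\rho'$. Otherwise its defining recursion divides by at least $\rho'$. By induction, its magnitude is at most $(2/\rho')^j$.

In Newton's interpolation formula, the divided difference of order $j$ multiplies $\prod_{i\le j}(\bar Z-z_i)$, which has cost at most $2^j$. The total cost is at most $\sum_{j<n}(4/\rho')^j\le(4/\rho')^n$. ∎

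## C Detailed Proofs for Section 4

Put $n=2M$, so that $J=4n$, and define
$$\eta=\frac{\varepsilon}{20MV^2A},\qquad u=\frac{\varepsilon}{36V},\qquad \rho=\frac{u\eta^4}{8nD^2},$$
$$\Lambda=\Big(\frac{12Vn^4}{\eta^8\rho}\Big)^n,\qquad \Delta_0=\frac{u\eta}{\Lambda},\qquad \gamma=\frac{\Delta_0^2}{8(3V^2A)^{2J}} .$$
None of these depends on $H$, and $1/\gamma=(MSA/\varepsilon)^{O(M)}$.

In Appendices C.1–C.3 we fix a round, condition on the earlier rounds, and write $\bar\pi=\bar\pi_k$. Let $\mathbb P_m$ be the trajectory law of $\bar\pi$ under the single kernel $p_m^\star$.

### C.1 What a spliced episode measures

Consider a bridge or loop of type $\sigma$, started at its source state with unlimited real time. Its donors are drawn independently from $\mathbb P_{\theta^\star}^{\bar\pi}$. Under a real kernel $p$, the probability that it succeeds after traversing exactly the walk $\omega$ has the form
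$$f_\sigma(\omega)\,p(\omega),$$
where $f_\sigma\ge0$ does not depend on $p$. A *response* of type $\sigma$ is a function
$$p\mapsto\sum_\omega f_\sigma(\omega)\phi(\omega)p(\omega)\in[-1,1],\qquad\text{where }|\phi|\le1 .$$

For $v=(q,y)$, let $T(v)=\min(qb,H)$ be the start of its window. A successful bridge $(v,v')$ takes at most $T(v')-T(v)+b-1$ steps. A successful loop takes at most $b-1$ steps. Call these bounds their *durations*.

A sequence of at most $J$ bridges and loops is *admissible* if it starts at $s_0$, each member starts at the state where the previous one ends, and the durations sum to at most $H$. A *test* $F$ is a product of responses, one for each member of an admissible sequence. For a model $\theta$, define
$$\Delta(\theta)=\sup_{\text{tests }F}\Big|\sum_mw_mF(p_m)-\sum_mw_m^\star F(p_m^\star)\Big| .$$

**Lemma 7 (Failed tests are detected).** *Every model $\theta$ satisfies $\mathbb E\sqrt{\theta(\tau^k)/\theta^\star(\tau^k)}\le1$. If $\Delta(\theta)>\Delta_0$, this expectation is at most $1-\gamma$.*

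*Proof.* The *record* of the round consists of the donors, the types, all actions drawn, and the spliced trajectory. Let $Q_\theta$ be its law when the donors come from $\theta^\star$ and the spliced episode comes from $\theta$. The probability of a record is $\theta(\tau^k)$ times a factor independent of $\theta$. The expectation in the statement is therefore the Hellinger affinity
$$\sum\sqrt{Q_\theta Q_{\theta^\star}}\le1-\tfrac12\operatorname{TV}(Q_\theta,Q_{\theta^\star})^2 .$$

Take a test $F$ with types $\sigma_1,\dots,\sigma_j$ and functions $\phi_1,\dots,\phi_j$. Let $Y=\prod_i\phi_i(\omega_i)$ if the drawn types are $\sigma_1,\dots,\sigma_j$ followed by idle fragments, and they all succeed, with walks $\omega_1,\dots,\omega_j$. Let $Y=0$ otherwise.

By admissibility, the real horizon never interrupts such a successful run. The fragments have independent donors, and the real context is the same for all of them. Hence $\mathbb E_{Q_\theta}Y=|\Sigma|^{-J}\sum_mw_mF(p_m)$. Since $|Y|\le1$, we get $\Delta(\theta)\le2|\Sigma|^J\operatorname{TV}(Q_\theta,Q_{\theta^\star})$. The claim follows from the definition of $\gamma$. ∎

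### C.2 Most trajectories are good

For each state $y$, define a pseudometric on kernels by
$$d_y(p,p')=\max_{\text{loops }\sigma\text{ at }y}\ \sum_\omega f_\sigma(\omega)\,|p(\omega)-p'(\omega)| .$$
A closed walk $\omega$ at $y$ is *$m$-safe* if $p_m^\star(\omega)>0$ and
$$e^{-u}\le p(\omega)/p_m^\star(\omega)\le e^u\quad\text{for every kernel }p\text{ with }d_y(p,p_m^\star)\le n\rho .$$

A trajectory $\tau$ is *$m$-good* if $w_m^\star\ge\eta$ and the following two conditions hold.

- **(G1)** For all landmarks with $h_v<h_{v'}<\infty$ in $\tau$, the event $\{h_v<h_{v'}<\infty\}$ has $\mathbb P_m$-probability at least $\eta$.
- **(G2)** For every loop type $\sigma$ with $\tau\in E_\sigma$, the walk $\omega_\sigma(\tau)$ is $m$-safe, and $\mathbb P_m(E_\sigma,\ \omega_\sigma\text{ is }m\text{-safe})\ge\eta$.

Define
$$\theta^\circ(\tau)=\sum_{m:\ \tau\text{ is }m\text{-good}}w_m^\star\,p_m^\star(\tau).$$
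This function depends only on $\theta^\star$ and $\bar\pi$.

Suppose that a fragment's first donor has context $m$ and that the real kernel is $p_m^\star$. Since $h_v$ is a stopping time, the virtual history then evolves according to $\mathbb P_m$. For a bridge, this gives
$$f_{(v,v')}(\omega)\,p_m^\star(\omega)\ge w_m^\star\,\mathbb P_m\big(h_v<h_{v'}<\infty,\ \tau[h_v,h_{v'}]=\omega\big). \tag{1}$$

**Lemma 8 (Mass of the good part).** $\sum_\tau\bar\pi(\tau)\theta^\circ(\tau)\ge1-\varepsilon/4$.

*Proof.* Fix $m$ with $w_m^\star\ge\eta$ and a loop type $\sigma=(v,v',a)$. Let $y$ and $z$ be the states of $v$ and $v'$, and put $e=(y,a,z)$. We first show that
$$\mathbb P_m(E_\sigma,\ \omega_\sigma\text{ is not }m\text{-safe})\le2\eta. \tag{2}$$

Let $A_{j,\omega}$ be the event that a $j$-th attempt occurs, at a time $h$ with $\tau[h_v,h]=\omega$. Let $\lambda_j$ be the $\mathbb P_m$-probability of at least $j$ attempts. Each attempt is followed by $z$ with conditional probability $p_m^\star(e)$, so
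$$\mathbb P_m(I_\sigma=j)=p_m^\star(e)\lambda_j,\qquad \mathbb P_m(I_\sigma=j,\ \omega_\sigma=\omega)=p_m^\star(e)\,\mathbb P_m(A_{j,\omega}).$$

Define $\nu(\omega)=\mathbb P_m(E_\sigma,\ \omega_\sigma=\omega,\ \lambda_{I_\sigma}\ge\eta)$. Restricting to the event that both donors have context $m$ gives
$$
\begin{aligned}
f_\sigma(\omega)p_m^\star(\omega)&\ge(w_m^\star)^2\sum_j\mathbb P_m(I_\sigma=j)\,\mathbb P_m(A_{j,\omega})\\
&=(w_m^\star)^2\sum_j\lambda_j\,\mathbb P_m(I_\sigma=j,\ \omega_\sigma=\omega)\ \ge\ \eta^3\nu(\omega).
\end{aligned}
$$

Let $p$ satisfy $d_y(p,p_m^\star)\le n\rho$. The last display gives
$$\sum_\omega\nu(\omega)\,\big|p(\omega)/p_m^\star(\omega)-1\big|\le n\rho/\eta^3 .$$
If $|\log x|>u/D$, then $|x-1|\ge u/(2D)$. By Markov's inequality, the family of all such $p$ satisfies the hypothesis of Lemma 4 with
$$\xi=\frac{2Dn\rho}{u\eta^3}=\frac{\eta}{4D}.$$
Hence the walks that are not $m$-safe have $\nu$-mass at most $\eta$.

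It remains to bound the mass omitted from $\nu$. Let $j_0$ be the first index with $\lambda_{j_0}<\eta$. If $\lambda_{I_\sigma}<\eta$, there are at least $j_0$ attempts, which has probability less than $\eta$. This proves (2).

Condition (G1) fails only if one of at most $V^2$ events occurs, each of probability less than $\eta$. By (2), condition (G2) fails with probability at most $3\eta$ for each of at most $V^2A$ loop types. Contexts with $w_m^\star<\eta$ have total weight at most $M\eta$. The missing mass is therefore at most $(M+4V^2A)\eta\le\varepsilon/4$. ∎

### C.3 A common lower bound for all models that pass the tests

**Lemma 9 (Pointwise lower bound).** *If $\Delta(\theta)\le\Delta_0$, then $\theta(\tau)\ge(1-\varepsilon/4)\,\theta^\circ(\tau)$ for every trajectory $\tau$.*

*Proof.* Fix $\theta$ and $\tau$. Let $X=X^\star\sqcup X^\theta$ index the $n$ components of $\theta^\star$ and $\theta$, with weights $w_x$ and kernels $p_x$. We regard responses as functions on $X$. Let $\mathcal G\subseteq X^\star$ be the set of contexts $m$ for which $\tau$ is $m$-good.

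**Step 1: the skeleton.** Start at time $H$. From a time $h>0$, move to the first time in the window of $h-1$ at which the state equals $s_{h-1}$. Repeat until time $0$ is reached. This gives times $0=t_0<\dots<t_L=H$.

Each $t_l$ is the hitting time of a landmark $v_l$. These landmarks are distinct, so $L\le V$. The procedure leaves a window only from its first time, so every window start is among the $t_l$.

The piece $\tau[t_{l-1},t_l]$ is a closed walk $\omega_l$ at $y_l:=s_{t_{l-1}}$, followed by one edge $e_l$. For the loop type $\sigma_l=(v_{l-1},v_l,a_{t_l-1})$, we have $\tau\in E_{\sigma_l}$ and $\omega_{\sigma_l}(\tau)=\omega_l$.

**Step 2: groups of components.** For each state $y$, join $x,x'\in X$ when $d_y(p_x,p_{x'})\le\rho$. Call the connected components *$y$-clusters*. Each has $d_y$-diameter at most $n\rho$. Partition $X$ into *groups*, where two elements share a group if they share a $y_l$-cluster for every $l$.

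Fix a group $\Gamma$ with $G:=\Gamma\cap\mathcal G\neq\emptyset$. Let $C_l$ be the $y_l$-cluster containing it, so that $\Gamma=\bigcap_lC_l$. Let $\Omega_l$ be the set of closed walks at $y_l$ that are $m$-safe for some $m\in G$. By (G2), $\omega_l\in\Omega_l$. By the definition of safety,
$$e^{-2u}\le p_x(\omega)/p_{x'}(\omega)\le e^{2u}\qquad(\omega\in\Omega_l,\ x,x'\in C_l). \tag{3}$$

Define
$$F_l(x)=\sum_{\omega\in\Omega_l}f_{(v_{l-1},v_l)}(\omega e_l)\,p_x(\omega)\,p_x(e_l),\qquad g_l=\mathbf 1_{C_l}F_l .$$
Here $F_l$ is a response of the bridge $(v_{l-1},v_l)$. By (1) and (G2), $g_l\ge\eta^2$ on $G$.

Fix $m_0\in G$ and set
$$\zeta=\prod_{l=1}^L\frac{p_{m_0}(\omega_l)}{\sum_{\omega\in\Omega_l}f_{(v_{l-1},v_l)}(\omega e_l)\,p_{m_0}(\omega)}\in(0,\infty).$$
The product $g_{>0}=g_1\cdots g_L$ vanishes outside $\Gamma$. For $x\in\Gamma$, we have $p_x(\tau)=\prod_lp_x(\omega_l)p_x(e_l)$. Applying (3) twice for each piece gives
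$$e^{-4uL}p_x(\tau)\le\zeta\,g_{>0}(x)\le e^{4uL}p_x(\tau)\qquad(x\in\Gamma). \tag{4}$$

**Step 3: shortcuts.** We now define $R_{ij}$ for $i<j$, in a way that leaves time for inserting loops later.

Suppose that $t_i,\dots,t_j$ include $c\ge1$ of the window starts $0,b,\dots,(B-1)b$. Some state occurs at $c/S$ or more of these starts. So there are indices $i\le i'\le j'\le j$ such that $v_{i'}$ and $v_{j'}$ have the same state and
$$T(v_{j'})-T(v_{i'})\ge b\,(c/S-1). \tag{5}$$
If $c=0$, take $i'=j'=i$, which also satisfies (5).

Let $R_{ij}$ be the product of the success probabilities of the bridges $(v_i,v_{i'})$ and $(v_{j'},v_j)$, omitting a bridge whose two landmarks coincide. By (1) and (G1), $R_{ij}\ge\eta^4$ on $G$.

Apply Lemma 5 with $\kappa=\eta^4$. It gives $\psi$ with $0\le\psi\le g_{>0}$ on $X$ and $\psi=g_{>0}$ on $G$. This $\psi$ is a combination of chains, with cost at most $(3V/\eta^8)^n\max_Gg_{>0}$.

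**Step 4: from chains to tests.** Consider one of these chains. It has the form $\chi F$. Here $F$ is a product of at most $3n$ bridge responses, whose states match consecutively and start at $s_0$. The factor $\chi$ is the product of $\mathbf 1_{C_l}$ over those $l$ for which $g_l$ appears in the chain.

If $\chi(x)\ne\chi(x')$, then for one such $l$, exactly one of $x,x'$ lies in $C_l$. Hence $d_{y_l}(p_x,p_{x'})>\rho$, so some loop response at $y_l$ separates $x$ and $x'$ by more than $\rho$. By Lemma 6, $\chi$ is a combination of products of at most $n-1$ such loop responses, with cost at most $(4n^4/\rho)^n$.

For each product, insert every loop at $y_l$ just before the bridge of $g_l$. The states still match, and there are at most $4n=J$ fragments. We check that their durations sum to at most $H$.

Let $s\ge0$ be the sum of the left sides of (5) over the factors $R_{ij}$ of the chain. The differences $T(v')-T(v)$ over all its bridges sum to $H-s$. The total duration is therefore at most $H-s+J(b-1)$.

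- If $b=1$, this is at most $H$.
- If $b\ge2$, then $H>28MS$, so $B\ge H/b\ge14MS=7nS$. At most $2n$ of the $B$ window starts are endpoints of steps contributing a factor $g_l$. All the others lie in the ranges of the at most $n$ factors $R_{ij}$. By (5),
$$s\ge b\Big(\frac{B-2n}{S}-n\Big)\ge4nb=Jb .$$

In both cases the sequence is admissible. So, as a function on $X$, $\psi$ is a combination of tests with cost at most $\Lambda\max_Gg_{>0}$. Therefore
$$\Big|\sum_{x\in X^\theta}w_x\psi(x)-\sum_{x\in X^\star}w_x\psi(x)\Big|\le\Lambda\Delta_0\max_Gg_{>0}\le u\sum_{m\in G}w_m\,g_{>0}(m). \tag{6}$$
The last step uses $\Lambda\Delta_0=u\eta$ and $w_m\ge\eta$ on $G$.

**Step 5: summing over groups.** By (6) and the properties of $\psi$,
$$\sum_{x\in X^\theta}w_x\,g_{>0}(x)\ge\sum_{x\in X^\theta}w_x\psi(x)\ge(1-u)\sum_{m\in G}w_m\,g_{>0}(m).$$
Multiplying by $\zeta$ and using (4) gives
$$\sum_{x\in X^\theta\cap\Gamma}w_xp_x(\tau)\ge(1-u)\,e^{-8uL}\sum_{m\in\mathcal G\cap\Gamma}w_mp_m(\tau).$$
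The groups are disjoint, and $(1-u)e^{-8uL}\ge1-9uV=1-\varepsilon/4$. Summing over the groups that meet $\mathcal G$ proves the lemma. ∎

### C.4 Proof of Theorem 1

Fix round $k$. Call a pair $(\theta,\theta')\in\mathcal F$ *undetected* if both $\Delta(\theta)$ and $\Delta(\theta')$ are at most $\Delta_0$. For a policy $\pi$, put
$$\operatorname{miss}(\pi)=1-\sum_\tau\pi(\tau)\theta^\circ(\tau)\ge0 .$$

Let $(\theta,\theta')$ be undetected, and let $\pi=\pi_{\theta,\theta'}$. By Lemma 9,
$$\varepsilon<\operatorname{TV}(\mathbb P_\theta^\pi,\mathbb P_{\theta'}^\pi)=1-\sum_\tau\pi(\tau)\min\{\theta(\tau),\theta'(\tau)\}\le\frac\varepsilon4+\operatorname{miss}(\pi).$$
By Lemma 8, the $\mu_k$-average of $\operatorname{miss}(\pi_{\theta,\theta'})$ equals $\operatorname{miss}(\bar\pi_k)\le\varepsilon/4$. Markov's inequality shows that the undetected pairs have $\mu_k$-mass at most $1/3$.

Define the potential
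$$\Phi_k=\sum_{(\theta,\theta')\in\mathcal F}\left(\frac{\mathcal L_k(\theta)\,\mathcal L_k(\theta')}{\mathcal L_k(\theta^\star)^2}\right)^{1/4},$$
and keep it at zero if the algorithm leaves its loop early. The denominator is positive almost surely.

By Cauchy–Schwarz and Lemma 7, round $k$ multiplies each term by a factor whose conditional mean is at most one. For a pair that is not undetected, this mean is at most $\sqrt{1-\gamma}\le1-\gamma/2$. The distribution $\mu_k$ is proportional to the terms of $\Phi_{k-1}$. Hence
$$\mathbb E[\Phi_k\mid\text{earlier rounds}]\le(1-\gamma/3)\,\Phi_{k-1},$$
and so $\mathbb E\,\Phi_K\le|\Theta|^2e^{-\gamma K/3}$.

Suppose that $\operatorname{dist}(\hat\theta,\theta^\star)>\varepsilon$. Then $(\hat\theta,\theta^\star)\in\mathcal F$, and its term is at least one because $\hat\theta$ maximizes the likelihood. In particular, the algorithm did not stop early, and $\Phi_K\ge1$. This event has probability at most $\delta$ when
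$$K=\Big\lceil\frac3\gamma\log\frac{|\Theta|^2}{\delta}\Big\rceil .$$
The algorithm uses at most $(2J+1)K$ episodes, which gives the stated bound. ∎

### C.5 Proof of Corollary 2

For an integer $Z\geq 2$, let $\Theta_Z$ consist of the models whose weights and transition probabilities are multiples of $1/Z$. Then $|\Theta_Z|\le(Z+1)^{M(D+1)}$. Round the weights and the transition probabilities of $\theta^\star$, and couple the context and then each step. This gives $\theta'\in\Theta_Z$ with
$$\operatorname{dist}(\theta',\theta^\star)\le(M+HS)/Z .$$

Run Algorithm 1 on $\Theta_Z$ with accuracy $\varepsilon/2$ and failure probability $\delta/2$. It uses at most $K'=C\log(Z/\delta)$ episodes, where $C=(MSA/\varepsilon)^{O(M)}\ge 1$ does not depend on $Z$. Choose
$$Z=\Big\lceil\Big(\frac{8C(M+HS)}{\varepsilon\delta}\Big)^2\Big\rceil .$$
Since $\log(Z/\delta)\le2\log Z\le4\sqrt Z$, we have $K'(M+HS)/Z\le\varepsilon\delta/2$.

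Coupling the episodes one at a time, the laws of the whole interaction under $\theta^\star$ and $\theta'$ differ by at most $\delta/2$ in total variation. Theorem 1 applies under $\theta'$. So under $\theta^\star$, with probability at least $1-\delta$,
$$\operatorname{dist}(\hat\theta,\theta^\star)\le\operatorname{dist}(\hat\theta,\theta')+\operatorname{dist}(\theta',\theta^\star)\le\varepsilon .$$
Finally, $\log(Z/\delta)=O\big(M\log(MSA/\varepsilon)+\log(H/\delta)\big)$, so $K'=(MSA/\varepsilon)^{O(M)}\log(H/\delta)$. ∎
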